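# Backward SDEs with Jumps and Skew Reflections in Convex Domains: A Well-Posedness Criterion and a Rigidity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider backward stochastic differential equations with Lévy jumps whose solutions are kept in a closed convex set $D\subset\mathbb R^q$ with nonempty interior by oblique, position-dependent reflection. First, under a condition of completely-$\mathcal S$ type, we determine when the equation is uniquely solvable, with Lipschitz dependence on the data, for all square-integrable data with Lipschitz generators. This happens if and only if the oblique projection onto $D$ is nonexpansive for some norm whose square is strongly convex. Second, we prove a rigidity theorem. If $q\ge3$, $D$ is compact with $C^1$ boundary, and the direction field is continuous, then uniqueness alone, for all such data, forces the reflection to be normal for a constant inner product. Every other field admits two solutions for a constant terminal value and a generator that does not depend on the unknowns and whose integrated norm has a finite exponential moment. Third, if $D$ is compact with $C^4$ boundary and the field is Lipschitz, a sufficiently high exponential moment of the generator gives existence and uniqueness for every terminal value.

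## 1. Introduction

This paper concerns the following backward stochastic differential equation (B-SDE) with jumps and skew reflection:

$$
\left\{\begin{aligned}
&V_t=\xi+\int_t^T f(s,V_s,\bar V_s,\tilde V_s)\,ds+F_T-F_t-\int_t^T\bar V_s\,dW_s-\int_t^T\!\!\int\tilde V_s(e)\,\tilde N(ds,de),\\
&V_t\in D,\qquad dF_t\in\mathcal R(V_t)\,d|F|_t .
\end{aligned}\right.\tag{1.1}
$$

Here $D$ is convex, $\mathcal R(y)$ is the cone of reflection directions at $y$, and $|F|$ is the variation of the regulator $F$.

When $D$ is an orthant or a box and the directions are the columns of a matrix, (1.1) is the backward half, with standard martingale terms, of a system formulated by Dai [8]. That paper asserts well-posedness under completely-$\mathcal S$ and spectral radius conditions, arguing from pathwise properties of the Skorohod problem. But $V_t$ is a conditional expectation and $f$ involves the martingale integrands, so pathwise properties do not settle the matter. We ask which reflections are compatible with the usual $L^2$ theory of B-SDEs. We have three aims, and we use no result of [8].

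The first aim is a necessary and sufficient condition that requires no regularity of the convex set. Under a condition of completely-$\mathcal S$ type, Theorem 2.1 shows that existence, uniqueness and Lipschitz stability hold for all standard data exactly when the oblique projection onto $D$ is nonexpansive for a norm with strongly convex square.

Earlier work gives sufficient conditions. Gegout-Petit and Pardoux [11] treated normal reflection, for which the norm is Euclidean. Under restrictions on the generator, oblique reflection was studied by Ramasubramanian [23] in an orthant, and by Hu and Tang [15], Hamadène and Zhang [14], and Bénézet *et al.* [3] for switching problems. Gassous *et al.* [10] considered oblique subgradients. The general convex problem is described as open in Hu and Tang [16], and Chassagneux and Richou [7] note the lack of a theory comparable to the forward one. Our norm plays a role like that of the convex set in Dupuis and Ishii [9], and the projection is a sunny nonexpansive retraction of the kind studied by Bruck [4]. We construct the norm by the extremal method of Burkholder [5] and Pisier [22].

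The second aim is to make the answer explicit for smooth compact convex sets. A forward SDE in a smooth bounded domain is well posed for every smooth oblique field (Lions and Sznitman [20]). Theorem 3.1 shows that the backward counterpart is false. For $C^1$ boundaries and continuous fields in dimension $q\ge3$, uniqueness for all standard data holds only if a linear change of variables makes the reflection normal. Within this class, therefore, the $L^2$ theorem of [11] has no oblique extension. In the plane there are non-Euclidean examples, described in Corollary 3.1.

Nonuniqueness has been discussed before for irregular reflection [7] and for nonconvex domains [6]. Here it occurs in a ball, for analytic fields arbitrarily close to the normal one.

The third aim is to find the integrability that restores uniqueness. The closest result is that of [7], for $C^2$ convex domains and smooth fields. It requires a BMO condition on the generator and a high exponential moment of the quadratic variation of $E[\xi|\mathcal F_t]$. For compact convex sets with $C^4$ boundary and time-independent Lipschitz fields, Theorem 3.2 needs no condition on $\xi$, and replaces the BMO condition by one exponential moment of $\int_0^T|f(t,0,0,0)|\,dt$. For $q\ge3$, Theorem 3.1 shows that a small exponential moment does not suffice outside the normal case. Our proof uses a convex function of two points, in the spirit of Kendall [19].

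Sections 2 and 3 contain the statements and examples. The proofs are in Sections 4–6.

## 2. The Reflected B-SDE over a General Convex Domain

### 2.1. The System and Its Well-Posedness

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $\tilde N$ be an independent compensated Poisson random measure whose intensity is $dt\,\nu(de)$, where $\nu$ is a Lévy measure, possibly zero. We use the augmented filtration $\{\mathcal F_t\}$ that they generate and write $E_t=E[\,\cdot\,|\mathcal F_t]$.

We regard $Z=(\bar V,\tilde V)$ as a predictable process in the Hilbert space $\mathbb R^{q\times d}\times L^2(\nu;\mathbb R^q)$. Euclidean and Hilbert norms are written $|\cdot|$. The space of progressive processes that are square-integrable for $dt\times dP$ is denoted by $\mathbb H^2$. The constant $C$ may change from line to line.

Let $D\subset\mathbb R^q$ be closed and convex with nonempty interior. For each $y\in D$ let $\mathcal R(y)\ni0$ be a closed convex cone, and assume that the graph of $\mathcal R$ is closed. We impose two conditions.

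* **(S1)** Every $x\in\mathbb R^q$ can be written as $x=y-\kappa$ with $y\in D$ and $\kappa\in\mathcal R(y)$.
* **(S2)** There is $c_0$ such that $|\kappa|\le c_0\operatorname{dist}(y-\kappa,D)$ for all $y\in D$ and $\kappa\in\mathcal R(y)$.

In an orthant, (S1) is the solvability of a linear complementarity problem, and both conditions hold for completely-$\mathcal S$ matrices. A point $y$ as in (S1) is called an *oblique projection* of $x$.

The data $(\xi,f)$ are *standard* if $\xi\in L^2(\mathcal F_T)$ takes values in $D$, $f$ is progressive, $f(\cdot,0,0)\in\mathbb H^2$, and
$$|f(t,v,z)-f(t,v',z')|\le L(|v-v'|+|z-z'|)$$
for a constant $L$. A generator $f=g_t(\omega)$ that does not depend on $(v,z)$ is called *free*.

**Definition 2.1.** A solution is an adapted triple $(V,Z,F)$ satisfying (1.1), where $V$ is càdlàg, $Z\in\mathbb H^2$, $F$ is continuous with $F_0=0$, and $E[\sup_t|V_t|^2+|F|_T^2]<\infty$. The process $g_t=f(t,V_t,Z_t)$ is called its *driver*.

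**Definition 2.2.** A norm $\|\cdot\|$ on $\mathbb R^q$ is *2-convex* if $\|x\|^2-a|x|^2$ is convex for some $a>0$.

**Theorem 2.1.** *Under (S1)–(S2), the following are equivalent.*

**(a)** *For all standard data, (1.1) has a unique solution. The solutions for $(\xi,f)$ and $(\xi',f')$ satisfy*
$$
E\Big[\sup_t|V_t-V'_t|^2+\int_0^T|Z_t-Z'_t|^2dt\Big]\le C\,E\Big[|\xi-\xi'|^2+\int_0^T|(f-f')(t,V'_t,Z'_t)|^2dt\Big],\tag{2.1}
$$
*where $C$ depends only on $D,\mathcal R,L,T$.*

**(b)** *For all standard data $(\xi,g)$ with $g$ free, there is a constant $K$ with the following property. For every $\xi'$ and any solutions for $(\xi,g)$ and $(\xi',g)$, the left side of (2.1) is at most $K\,E|\xi-\xi'|^2$.*

**(c)** *There is a 2-convex norm such that*
$$
\|y-y'\|\le\|(y-\kappa)-(y'-\kappa')\|\qquad\text{for all }y,y'\in D,\ \kappa\in\mathcal R(y),\ \kappa'\in\mathcal R(y').\tag{2.2}
$$

Inequality (2.2) says that the oblique projection is single-valued and nonexpansive. Statement (b) assumes neither existence nor any uniformity of $K$. The proof is given in Section 4.

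### 2.2. Illustrative Examples

**The orthant.** Let $D=\mathbb R^q_+$ and $\mathcal R(y)=\{Rk:k\ge0,\ k\cdot y=0\}$. Suppose that $R$ has unit diagonal and that the entrywise absolute value of $I-R$ has spectral radius less than one. Choose $\eta>0$ and weights $w_i>0$ with $\sum_{j\ne i}w_j|R_{ji}|\le(1-\eta)w_i$, and put $|x|_w=\sum_iw_i|x_i|$.

Since $(y_i-y_i')(k_i-k_i')\le0$, we have
$$|y-y'-hR(k-k')|_w\ge|y-y'|_w+h\eta|k-k'|_w\qquad(h\ge0).$$
Differentiating at $h=0$ shows that $\|x\|^2=|x|_w^2+a|x|^2$ satisfies (2.2) for small $a>0$. So (a) holds under a spectral radius condition of the type considered in [8].

**A half-plane with variable direction.** Let $D=\{y_1\ge0\}\subset\mathbb R^2$, with direction $(1,a(y_2))$ for a bounded continuous function $a$. Then (a) holds if and only if $a$ is nonincreasing.

For necessity, apply (2.2) to two boundary points with $\kappa_1=\kappa_1'$ small. For sufficiency, let $m=\sup|a|$. The seminorms $|x_1|$ and $|x_2|+m|x_1|$ both satisfy (2.2). The sum of their squares is a maximum of two positive definite quadratic forms, so it defines a 2-convex norm.

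## 3. The Reflected B-SDE over a Smooth Convex Body

In this section $q\ge2$, and $D$ is compact and convex, with nonempty interior and $C^1$ boundary. Let $n$ be the inward unit normal, and let $\gamma:\partial D\to\mathbb R^q$ be continuous with $n\cdot\gamma=1$. We take $\mathcal R(y)=\mathbb R_+\gamma(y)$ on $\partial D$ and $\mathcal R(y)=\{0\}$ in the interior. Conditions (S1)–(S2) then hold, by Lemma 5.1.

### 3.1. Rigidity

We call $\gamma$ *conormal* if there is a constant symmetric positive definite matrix $A$ such that $\gamma(y)$ is a positive multiple of $An(y)$ for every $y\in\partial D$.

**Theorem 3.1.** *Let $q\ge3$.*

1. *If $\gamma$ is conormal, then statement (a) of Theorem 2.1 holds.*
2. *Otherwise there is $\lambda_1=\lambda_1(D,\gamma)>0$ with the following property. For every $T>0$ and every interior point $y_0$, there is a free generator $g$ such that (1.1) with $\xi=y_0$ has two solutions with $V_0\ne V_0'$, and*
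$$E\sup_t|g_t|^p<\infty\ \text{ for all }p<\infty,\qquad E\exp\Big(\lambda_1\int_0^T|g_t|\,dt\Big)<\infty .$$

For $q=2$ and strictly convex $D$, parametrize $\partial D$ by $n=(\cos\phi,\sin\phi)$. Put $n^\perp=(-\sin\phi,\cos\phi)$ and write $\gamma=n+\tan\theta(\phi)\,n^\perp$ with $|\theta|<\pi/2$.

**Corollary 3.1.** *In this planar setting, suppose that $\theta$ is $C^1$. Then statement (a) holds if and only if*
$$\theta(\phi+\pi)=\theta(\phi),\qquad\int_0^\pi\tan\theta(\phi)\,d\phi=0,\qquad1+\theta'(\phi)>0\qquad\text{for all }\phi.\tag{3.1}$$
*If one of the two equalities fails, or if $1+\theta'<0$ somewhere, then the conclusion of Theorem 3.1(2) holds.*

For example, uniqueness fails in a disc for every constant nonzero reflection angle.

### 3.2. Well-Posedness under an Exponential Moment

**Theorem 3.2.** *Suppose that $\partial D$ is $C^4$ and $\gamma$ is Lipschitz. There is $\lambda_2=\lambda_2(D,\gamma)<\infty$ such that (1.1) has a unique solution for all standard data with*
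$$E\exp\Big(\lambda_2\int_0^T|f(t,0,0)|\,dt\Big)<\infty.\tag{3.2}$$

Thus, for such $D$ and $\gamma$ with $q\ge3$, the exponential order needed for uniqueness is finite, and it is zero exactly when $\gamma$ is conormal. We do not compute its value.

## 4. Proof of Theorem 2.1

### 4.1. The Lemmas

Conditions (S1)–(S2) are in force throughout. For a convex function $\varphi$, we write $\varphi'(x;v)$ for the one-sided directional derivative. It is sublinear in $v$.

The set of oblique projections of $x$ is nonempty and compact, and it has a closed, locally bounded graph in $x$. We fix a Borel selection $\Gamma$ of it. Then
$$\Gamma x-x\in\mathcal R(\Gamma x),\qquad|\Gamma x-x|\le c_0\operatorname{dist}(x,D).$$

**Lemma 4.1.** *On a finite measure space, let $y_n\to y$ in measure and $\kappa_n\to\kappa$ weakly in $L^2$. If $y_n\in D$ and $\kappa_n\in\mathcal R(y_n)$, then $\kappa\in\mathcal R(y)$ almost everywhere.*

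*Proof.* We may assume that $y_n\to y$ almost everywhere. Since $\mathcal R$ is cone-valued with closed graph, $\operatorname{dist}(\kappa_n,\mathcal R(y))\le\varepsilon_n|\kappa_n|$, where $0\le\varepsilon_n\le1$ and $\varepsilon_n\to0$ almost everywhere. By the Cauchy–Schwarz inequality, $\int\operatorname{dist}(\kappa_n,\mathcal R(y))\to0$. This integral is a convex continuous functional of $\kappa_n\in L^2$, so it is weakly lower semicontinuous. $\Box$

**Lemma 4.2.** *Let $X=M+A$ take values in a closed convex set $K$. Here $M$ is a square-integrable martingale, and $A$ is continuous and adapted with $A_0=0$ and $|A|_T\in L^2$. Let $\varphi$ be convex on a neighborhood of $K$, with $|\varphi'(x;v)|\le C(1+|x|)|v|$ on $K$. Then*
$$\varphi(X_t)-\int_0^t\varphi'\Big(X_s;\frac{dA}{d|A|}(s)\Big)\,d|A|_s$$
*is a submartingale.*

*Proof.* Extend the processes as constants after $T$ and change time by the inverse of $t+|A|_t$. By optional sampling and the homogeneity of $\varphi'$, it suffices to treat $A_t=\int_0^ta_s\,ds$ with $a$ progressive and $|a|\le1$.

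Convexity and the conditional Jensen inequality give
$$
\begin{aligned}
E_t\varphi(X_{t+h})-\varphi(X_t)&\ge\varphi'\big(X_t;E_t[A_{t+h}-A_t]\big)\\
&\ge h\,\varphi'(X_t;a_t)-C(1+|X_t|)\,E_t|A_{t+h}-A_t-ha_t|.
\end{aligned}
$$
Multiply by the indicator of an event in $\mathcal F_{t_1}$, take expectations, integrate over $t\in[t_1,t_2]$, and divide by $h$. As $h\downarrow0$, the error term vanishes by Lebesgue differentiation and dominated convergence. Right-continuity of $X$ then gives the submartingale inequality between $t_1$ and $t_2$. $\Box$

**Lemma 4.3.** *Every solution with driver $g$ has $F_t=\int_0^t\kappa_s\,ds$, where $\kappa\in\mathcal R(V)$ and $|\kappa|\le c_0|g|$.*

*Proof.* Apply Lemma 4.2 to $\varphi=\operatorname{dist}(\cdot,D)$. We have $\varphi(V)=0$ and $\varphi'(V;\cdot)\ge0$, so the integral in that lemma vanishes.

Let $\alpha$ and $k$ be the densities of $dt$ and $dF$ with respect to $dt+d|F|$. Then $\varphi'(V;-\alpha g-k)=0$. By (S2), $\varphi'(V;-k)\ge|k|/c_0$. Since $\varphi'(V;\cdot)$ is 1-Lipschitz, $|k|\le c_0\alpha|g|$. $\Box$

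The next notion serves both Theorem 2.1 and Theorem 3.2.

**Definition 4.1.** A *gauge with constant $\mu\ge0$* is a function $\Phi(y,y')$ on an open convex neighborhood of $D\times D$ such that $\Phi-|y-y'|^2$ is convex and the following hold for $y,y'\in D$ and $x=y-y'$:

* **(G1)** $|x|^2\le\Phi(y,y')\le C|x|^2$;
* **(G2)** $\Phi'(y,y';v,v')\le C|x||v-v'|+\mu|x|^2(|v|+|v'|)$ for all $v,v'$;
* **(G3)** $\Phi'(y,y';-\kappa,-\kappa')\ge-\mu|x|^2(|\kappa|+|\kappa'|)$ for $\kappa\in\mathcal R(y)$ and $\kappa'\in\mathcal R(y')$.

If $\mu>0$, we also require $D$ to be compact. We put $\mu_1=(1+c_0)\mu$.

By sublinearity, (G2) and (G3) imply
$$\Phi'(y,y';-g-\kappa,-g'-\kappa')\ge-C|x||g-g'|-\mu|x|^2\big(|g|+|g'|+|\kappa|+|\kappa'|\big).\tag{4.1}$$

**Lemma 4.4.** *Suppose that a gauge exists. Consider two solutions with drivers $g,g'$, and put $\Delta=V-V'$. Suppose that*
$$|g-g'|\le L(|\Delta|+|Z-Z'|)+\delta$$
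*for a process $\delta\ge0$. Let $\ell\ge\mu_1(|g|+|g'|)$ be progressive and pathwise integrable, and put $\Lambda_t=\exp(\beta t+\int_0^t\ell_s\,ds)$. If $\beta\ge\beta_0(L)$ and $E[\Lambda_T\sup_t|\Delta_t|^2]<\infty$, then*
$$E\int_0^T\Lambda_t\big(\beta|\Delta_t|^2+|Z_t-Z'_t|^2\big)dt\le C\,E\Big[\Lambda_T|\Delta_T|^2+\int_0^T\Lambda_t|\Delta_t|\,\delta_t\,dt\Big],\tag{4.2}$$
*where $C$ depends only on the gauge.*

*Proof.* Apply Lemma 4.2 to $\Phi-|y-y'|^2$ and Itô's formula to $|\Delta|^2$, and add the results. By (4.1) and Lemma 4.3,
$$\Phi(V_t,V_t')-\int_0^t\big(|Z-Z'|^2-C|\Delta||g-g'|-\ell|\Delta|^2\big)ds$$
is a submartingale.

Take $\beta\ge2CL+C^2L^2$. Integration by parts, (G1) and Young's inequality show that
$$\Lambda_t\Phi(V_t,V_t')-\int_0^t\Lambda\big(\tfrac\beta2|\Delta|^2+\tfrac12|Z-Z'|^2-C|\Delta|\delta\big)ds$$
is a submartingale until $\Lambda$ first reaches a given level. Take expectations and let the level tend to infinity. $\Box$

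**Lemma 4.5.** *Let $\xi^n\to\xi$ in $L^2$, with values in $D$, and let $g^n\to g$ in $\mathbb H^2$. Let $\kappa^n$ be bounded in $\mathbb H^2$, and let*
$$V^n_t=E_t\Big[\xi^n+\int_t^T(g^n+\kappa^n)\,ds\Big]$$
*have martingale integrand $Z^n$. Suppose that $\kappa^n\in\mathcal R(\hat V^n)$ for $D$-valued processes $\hat V^n$, and that $V^n$ and $\hat V^n$ both converge to $V$ in $\mathbb H^2$. Then there is a solution $(V,Z,F)$ for $(\xi,g)$ in which $Z$ is a weak limit point of $Z^n$.*

*Proof.* Along a subsequence, $\kappa^n\to\kappa$ weakly. The pair $(V^n,Z^n)$ is a bounded linear function of $(\xi^n,g^n+\kappa^n)$, so the equation passes to the weak limit. Lemma 4.1 gives $\kappa\in\mathcal R(V)$. The càdlàg version of $V$ stays in $D$ by right-continuity. $\Box$

A gauge need not be differentiable, which obstructs the usual direct comparison of approximate solutions. In the next proof we instead compare two approximations after taking a limit in law, following ideas of Meyer and Zheng [21] and Gyöngy and Krylov [13].

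**Lemma 4.6.** *If a gauge exists, then (1.1) has a solution for every bounded $\xi$ with values in $D$ and every bounded free generator $g$.*

*Proof.* **The scheme.** Let $h=T/n$ and $t_k=kh$. Starting from $V^n_T=\xi$, define backwards
$$x_k=E_{t_k}\Big[V^n_{t_{k+1}}+\int_{t_k}^{t_{k+1}}g\,ds\Big],\qquad V^n_{t_k}=\Gamma x_k .$$
On $[t_k,t_{k+1})$, put $\hat V^n=\Gamma x_k$ and $\kappa^n=(\Gamma x_k-x_k)/h$. Since $D$ is convex, $\operatorname{dist}(x_k,D)\le Ch$. Hence the $\kappa^n$ are uniformly bounded.

The process $V^n_t=E_t[\xi+\int_t^T(g+\kappa^n)ds]$ interpolates the scheme. It is uniformly bounded and stays within $Ch$ of $D$. Orthogonality of martingale increments gives
$$E\int_0^{T-s}|V^n_{t+s}-V^n_t|^2dt\le Cs,\qquad E\int_0^T|V^n_t-\hat V^n_t|^2dt\le Ch.\tag{4.3}$$
By Lemma 4.5, it suffices to show that $V^n$ is Cauchy in $\mathbb H^2$.

**A limit in law.** Take $n_j,m_j\to\infty$. Put $X^j=(V^{n_j},V^{m_j})$, define $\hat X^j$ likewise, and let
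$$A^j_t=-\int_0^t(g+\kappa^{n_j},\,g+\kappa^{m_j})\,ds.$$
By (4.3), $X^j$ is bounded in $L^2(\Omega;H^{1/4}(0,T))$, so its laws are tight in $L^2(0,T)$. The paths of $g,\kappa^{n_j},\kappa^{m_j}$ lie in a ball of $L^\infty(0,T)$, which is compact and metrizable in the weak topology of $L^2$.

Pass to a subsequence and use Skorohod's representation. Copies of $(X^j,\hat X^j,g,\kappa^{n_j},\kappa^{m_j})$ then converge almost surely to some $(X,X,g,\kappa,\kappa')$, and $A^j\to A$ uniformly. Write $X=(Y,Y')$. Lemma 4.1, applied pathwise, gives $\kappa\in\mathcal R(Y)$ and $\kappa'\in\mathcal R(Y')$. Therefore (4.1) yields
$$\Phi'(X_t;\dot A_t)\ge-C\,\Phi(X_t)\qquad\text{for almost every }t.\tag{4.4}$$

**Comparison.** On the original space, $X^j-A^j$ is a martingale. For small $s$ and large $j$, all the points below lie in a compact convex set on which $\Phi$ is Lipschitz. Jensen's inequality gives, for $s\le t\le T-s$,
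$$E\Phi(X^j_{t+s})\ge E\Phi(X^j_t+A^j_t-A^j_{t-s})-C\,E|A^j_{t+s}-2A^j_t+A^j_{t-s}|.$$
After integration over $t\in[a,b]\subset(0,T)$, this inequality involves only bounded continuous functionals of the paths. It therefore holds for $(X,A)$ too. Moreover,
$$\Phi(X_t+A_t-A_{t-s})\ge\Phi(X_t)+s\,\Phi'(X_t;\dot A_t)-C|A_t-A_{t-s}-s\dot A_t|.$$

Divide by $s$ and let $s\downarrow0$. By (4.4), the function $\psi(t)=E\Phi(X_t)$ satisfies
$$\psi(a)\le\psi(b)+C\int_a^b\psi(t)\,dt$$
at its Lebesgue points $a<b$. Also $\psi(t)\le C(T-t)^2$, because $|V^n_t-V^m_t|\le C(T-t)$. Gronwall's inequality gives $\psi=0$. By (G1), $V^{n_j}-V^{m_j}\to0$ in $\mathbb H^2$ along the subsequence. Since $n_j,m_j$ were arbitrary, $V^n$ is Cauchy. $\Box$

### 4.2. Three Operations on Pairs of Solutions

Let $b:[0,\tau]\to\mathbb R^q$ be bounded and measurable. A *path driven by $b$* is a Lipschitz function $u:[0,\tau]\to D$ with $\dot u-b\in\mathcal R(u)$ almost everywhere. After time is reversed and rescaled, such a path solves (1.1) with $Z=0$ and terminal value $u(0)$.

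Each operation below can be performed on any time interval $[t,t']$. It moves a pair $(V,V')$ forward in time within $D\times D$, and both components obey the dynamics (1.1) with the *same* bounded free generator.

* **Translation.** If $y-y'=w-w'$, move linearly from $(y,y')$ to $(w,w')$. Here $Z=Z'=0$, there is no reflection, and $\int|g|\,dt=|w-y|$.
* **Reflection.** If $u,u'$ are driven by the same $b$, run them backwards from $(u(\tau),u'(\tau))$ to $(u(0),u'(0))$. Here $Z=Z'=0$ and $\int|g|\,dt=\int|b|\,ds$.
* **Branching.** Suppose that $(y,y')=p(y_1,y_1')+(1-p)(y_2,y_2')$. Choose an event $\mathcal E$ of probability $p$ determined by $W_{t'}-W_t$. With $m_s=P(\mathcal E|\mathcal F_s)$, put
$$(V_s,V'_s)=m_s(y_1,y_1')+(1-m_s)(y_2,y_2').$$
Here $g=0$ and there is no reflection. If $x_i=y_i-y_i'$, then $E\int|Z-Z'|^2ds=p(1-p)|x_1-x_2|^2$.

A *tree* is a finite concatenation of these operations from a deterministic pair, in which later operations may depend on the outcomes of earlier branchings. We denote its initial difference by $x$ and its final difference by $X$, and put $Q=E\int|Z-Z'|^2dt$. Neither $Q$ nor the law of $X$ depends on the time allotted to the operations.

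### 4.3. Proof of the Theorem

Clearly (a) implies (b). Part A proves that (c) implies (a). Parts B–E prove that (b) implies (c).

**Part A (Sufficiency).** With $a$ as in Definition 2.2, the function $\Phi=\|y-y'\|^2/a$ is a gauge with $\mu=0$. Indeed, (G3) follows from (2.2) applied to $h\kappa,h\kappa'$ as $h\downarrow0$. Taking $\ell=0$ in (4.2) and using Young's inequality, we get
$$E\int_0^Te^{\beta t}\big(\tfrac\beta2|\Delta|^2+|Z-Z'|^2\big)dt\le Ce^{\beta T}E|\Delta_T|^2+\frac C\beta\,E\int_0^Te^{\beta t}\delta^2\,dt.\tag{4.5}$$

Given standard $(\xi,g)$ with $g$ free, approximate them by bounded data, with terminal values in $D$. The solutions from Lemma 4.6 are Cauchy by (4.5). Lemmas 4.3 and 4.5 then give a solution for $(\xi,g)$, and it is unique by (4.5).

For a general $f$, map $(v,z)\in\mathbb H^2$ to the solution $(V,Z)$ with free generator $f(\cdot,v,z)$. By (4.5) with $\delta=|g-g'|$, this map is a contraction in the $e^{\beta t}$-weighted norm when $\beta$ is large. This proves existence and uniqueness.

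Taking $\delta=|(f-f')(\cdot,V',Z')|$ in (4.5) bounds the $\mathbb H^2$ norms of $\Delta$ and $Z-Z'$ as required in (2.1). Finally, Lemma 4.2 for $\|y-y'\|$, together with (2.2), gives
$$\|\Delta_t\|\le E_t\Big[\|\Delta_T\|+\int_0^T\|g_s-g'_s\|\,ds\Big].$$
Doob's inequality completes the proof of (2.1).

**Part B (Deterministic flows).** Assume (b) from now on. A path driven by $b$ exists from every starting point. To see this, apply the Arzelà–Ascoli theorem and Lemma 4.1 to the scheme $u_{k+1}=\Gamma(u_k+\int_{t_k}^{t_{k+1}}b\,ds)$.

The path is unique, by (b) with $\xi'=\xi$. We write $S_by=u(\tau)$ when $u(0)=y$. Lemma 4.3 gives $|\dot u|\le(1+c_0)|b|$. By compactness, Lemma 4.1 and uniqueness, we also have the following continuity property. If $b_n$ are uniformly bounded and converge weakly to $b$, then the paths from a fixed point converge uniformly.

**Part C (An extremal function).** We claim that there is $K$ such that
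$$|x|^2+Q\le K\,E|X|^2\qquad\text{for every tree.}\tag{4.6}$$

Otherwise, choose trees with $|x_n|^2+Q_n>nE|X_n|^2$. Take disjoint events $\mathcal E_n\in\mathcal F_{T/2}$ of positive probability, and run the $n$th tree on $\mathcal E_n$ during $[T/2,T]$. This defines one free generator $g$, which we set to zero elsewhere.

On $[T/2,T]$, let $V$ follow the first component of each tree, and let it equal a fixed point of $D$ outside $\bigcup_n\mathcal E_n$. Let $V^{(n)}$ be the same, except that it follows the second component on $\mathcal E_n$. Extend these processes to $[0,T/2]$ as martingales. They remain in $D$ by convexity.

If $P(\mathcal E_n)$ decreases fast enough, the data are standard and all these processes are solutions. For the pair $V,V^{(n)}$, the left side of (2.1) is at least
$$P(\mathcal E_n)\big(|x_n|^2+Q_n\big)>n\,E|V_T-V^{(n)}_T|^2 .$$
This contradicts (b) for the data $(V_T,g)$, and proves (4.6).

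For $x\in D-D$, define
$$B(x)=\inf\big\{K\,E|X|^2-Q:\ \text{trees with initial difference }x\big\}.$$
The function $B$ is even. By (4.6) and the empty tree, $|x|^2\le B(x)\le K|x|^2$. Joining two trees by an initial branching gives
$$B(px_1+(1-p)x_2)\le pB(x_1)+(1-p)B(x_2)-p(1-p)|x_1-x_2|^2.\tag{4.7}$$
Placing a reflection and a translation before a tree gives
$$B(S_by-S_by')\le B(y-y').\tag{4.8}$$

**Part D (The norm).** The origin is an interior point of $D-D$. For small $\varepsilon$, the set $U_\varepsilon=\{B\le\varepsilon^2\}$ is therefore a symmetric convex body lying between the balls of radii $\varepsilon/\sqrt K$ and $\varepsilon$. Let $\|\cdot\|_\varepsilon$ be the norm with unit ball $U_\varepsilon/\varepsilon$. Along some sequence $\varepsilon\downarrow0$, these norms converge to a norm $\|\cdot\|$.

By convexity and its quadratic bound, $B$ is $C\varepsilon$-Lipschitz on the ball of radius $2\varepsilon$. If $x_1,x_2\in U_\varepsilon$, then (4.7) shows that $U_\varepsilon$ contains the ball of radius $c|x_1-x_2|^2/\varepsilon$ about their midpoint. Here $c>0$ does not depend on $\varepsilon$. Rescaling and passing to the limit gives
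$$\big\|\tfrac12(x_1+x_2)\big\|\le1-c|x_1-x_2|^2\qquad\text{whenever }\|x_1\|,\|x_2\|\le1 .$$
A quadratic lower bound on the modulus of convexity is equivalent to an inequality
$$\tfrac12\big(\|x+v\|^2+\|x-v\|^2\big)\ge\|x\|^2+c'\|v\|^2$$
with $c'>0$; see Ball, Carlen and Lieb [1, Proposition 7]. Hence $\|\cdot\|$ is 2-convex.

Next, divide a segment $[y,y']\subset D$ into $k=\lceil\|y-y'\|_\varepsilon/\varepsilon\rceil$ equal pieces. Each increment belongs to $U_\varepsilon$. By (4.8), so does the corresponding increment of $S_b$. Thus $\|S_by-S_by'\|_\varepsilon\le k\varepsilon\le\|y-y'\|_\varepsilon+\varepsilon$, and in the limit
$$\|S_by-S_by'\|\le\|y-y'\|.\tag{4.9}$$

**Part E (From flows to the projection).** Fix a closed ball in $D$ with center $y_0$ and radius $2r$. Fix $z\in D$ and put $e=y_0-z$. By convexity,
$$u+h(e+w)\in D\qquad\text{if }u\in D,\ |u-z|<r,\ |w|\le r,\ 0\le h\le1.\tag{4.10}$$

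We first prove (2.2) when $|y-z|<r$ and $|y'-z|<r$. Let $w=\kappa-\kappa'$. Since $h\mapsto\|y-y'-hw\|$ is convex, we may scale $\kappa,\kappa'$ down and assume that $|w|\le r$.

Suppose that $\|y-y'-w\|<\|y-y'\|$. By continuity and convexity, there is $c>0$ such that
$$\|y-u-hw\|\le\|y-u\|-ch\qquad\text{for }u\text{ near }y'\text{ and }0\le h\le1.\tag{4.11}$$

Let $h=1/n$. Define $b_n$ on $[0,1]$ with period $h$, taking the values $3(e+w)$, $-3e$, $-3\kappa$ on the successive thirds of each period. Then $b_n\to w-\kappa=-\kappa'$ weakly. The path from $y'$ driven by $-\kappa'$ is constant. By Part B, the paths $u_n$ from $y'$ driven by $b_n$ converge uniformly to $y'$.

Take $n$ large and consider one period, which starts at a point $u$. By (4.10), its first third carries $u$ to $u+h(e+w)$ without reflection. Its last two thirds would carry $y+he$ to $y$ and then hold it at $y$. By (4.9) and (4.11), the point $u^+$ reached at the end of the period satisfies
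$$\|y-u^+\|\le\|y-u-hw\|\le\|y-u\|-ch .$$
After $n$ periods, $\|y-u_n(1)\|\le\|y-y'\|-c$. This contradicts $u_n(1)\to y'$.

It remains to remove the restriction on $y,y'$. If $|x-z|<r/(1+c_0)$, then (S2) places every oblique projection of $x$ at distance less than $r$ from $z$. The oblique projection is therefore single-valued and locally nonexpansive on the open convex set $\{\operatorname{dist}(\cdot,D)<r/(1+c_0)\}$. Hence it is nonexpansive on that set.

For arbitrary $y,y',\kappa,\kappa'$, this set contains $y-h\kappa$ and $y'-h\kappa'$ when $h$ is small. So $\|y-y'\|\le\|y-y'-h(\kappa-\kappa')\|$ for small $h>0$, and by convexity for $h=1$. $\Box$

## 5. Proofs of Theorem 3.1 and Corollary 3.1

### 5.1. The Lemmas

**Lemma 5.1.** *In the setting of Section 3, (S1) and (S2) hold.*

*Proof.* The supporting hyperplane at $y$ gives $\operatorname{dist}(y-k\gamma(y),D)\ge k$ for $k\ge0$. This proves (S2).

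Suppose that (S1) fails at some $x$, necessarily outside $D$. Then the maps $y\mapsto y-k\gamma(y)-x$ from $\partial D$ to $\mathbb R^q\setminus\{0\}$ are homotopic for all $k\ge0$. For $k=0$ the degree is zero. For large $k$ the map points strictly outward, so its degree is one. This is a contradiction. $\Box$

For $y\in\partial D$, let $\pi_yx=x-(n(y)\cdot x)\gamma(y)$. This is the linear projection onto the tangent hyperplane along $\gamma(y)$. The next lemma uses the irreducibility argument familiar from the theory of matrix products (see Barabanov [2]).

**Lemma 5.2.** *One of the following holds.*

1. *All the $\pi_y$ are contractions for one norm on $\mathbb R^q$.*
2. *For every $x\ne0$, there is a finite product $P$ of the $\pi_y$ with $|Px|>2|x|$.*

*Proof.* Let $\mathcal P$ be the set of finite products, including the identity. The set $L_0=\{x:\sup_{P\in\mathcal P}|Px|<\infty\}$ is a subspace invariant under every $\pi_y$. If $L_0=\mathbb R^q$, then this supremum is a norm as in (1). If $L_0=\{0\}$, then (2) holds.

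Suppose that neither is the case. By invariance, each $y\in\partial D$ satisfies $n(y)\perp L_0$ or $\gamma(y)\in L_0$. Both conditions are closed, and they exclude each other because $n\cdot\gamma=1$. Both occur, because $n$ maps $\partial D$ onto the unit sphere. This contradicts the connectedness of $\partial D$. $\Box$

**Lemma 5.3.** *In case (2) of Lemma 5.2, the conclusion of Theorem 3.1(2) holds, for every $q\ge2$.*

*Proof.* **Expanding chains.** Given a unit vector, choose $y_1,\dots,y_m$ such that $\pi_{y_m}\cdots\pi_{y_1}$ multiplies its length by more than two. Delete every factor that fixes the vector on which it acts. For $\eta\in(0,1)$, consider the recursion
$$x_j=x_{j-1}-(1-\eta)\big(n(y_j)\cdot x_{j-1}\big)\gamma(y_j),\qquad j=1,\dots,m.$$
Take $\eta$ small, and let $x_0$ range over a small closed spherical cap around the given vector. By continuity, $|x_m|\ge2$, and each $n(y_j)\cdot x_{j-1}$ has a fixed nonzero sign $\sigma_j$. The number $n(y_j)\cdot x_j=\eta\,n(y_j)\cdot x_{j-1}$ has the same sign.

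Since $\partial D$ is $C^1$, the points $y_j+\varepsilon\sigma_jx_{j-1}$ and $y_j+\varepsilon\sigma_jx_j$ lie in $D$ for all small $\varepsilon$, uniformly over the cap. Consider the segment from the first point to the second, and the constant path at $y_j$. On $[0,1]$, both are driven by
$$b=-\varepsilon(1-\eta)\,|n(y_j)\cdot x_{j-1}|\,\gamma(y_j).$$
When they are ordered according to $\sigma_j$, their difference goes from $\varepsilon x_{j-1}$ to $\varepsilon x_j$.

Consequently, $m$ translations and $m$ reflections from Section 4.2 take any pair with difference $\varepsilon x_m$ to a pair with difference $\varepsilon x_0$. Each of these operations has $\int|g|\,dt\le\operatorname{diam}D$.

**An infinite sequence of directions.** Cover the unit sphere by finitely many such caps $\mathcal C_i$, and write $x_m=P_ix_0$ for the corresponding linear maps. Consider the relation that sends $u\in\mathcal C_i$ to $P_iu/|P_iu|$. It has a closed graph, and every point has a successor, so it has arbitrarily long orbits. Read these orbits from their endpoints and use a diagonal argument. This gives unit vectors $u_0,u_1,\dots$ and indices $i_k$ with
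$$u_{k+1}\in\mathcal C_{i_k},\qquad P_{i_k}u_{k+1}=r_ku_k,\qquad r_k\ge2 .$$

**The two solutions.** Fix $\varepsilon$ small enough for all the caps, with $\varepsilon<\operatorname{dist}(y_0,\partial D)$. Stage $k\ge0$ occupies the interval $[T-\frac T{k+1},\,T-\frac T{k+2}]$, divided equally among its operations. It starts from the pair $(y_0+\varepsilon u_k,\,y_0)$.

Use the chain for $P_{i_k}$ at scale $\varepsilon/r_k$, followed by a translation, to reach $(y_0+\varepsilon u_{k+1}/r_k,\,y_0)$. Then branch:

* with probability $1/r_k$, go to $(y_0+\varepsilon u_{k+1},\,y_0)$ and begin stage $k+1$;
* otherwise, go to $(y_0,y_0)$ and stay there until $T$, with $g=0$.

Let $J$ be the number of stages performed. Then $P(J>k)\le2^{-k}$. Hence $J<\infty$ and $V_T=V_T'=y_0$ almost surely, whereas $V_0-V_0'=\varepsilon u_0\ne0$.

The number of operations in a stage is bounded in terms of $(D,\gamma)$. Therefore
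$$\int_0^T|g_t|\,dt\le C_1J,\qquad\sup_t|g_t|\le CJ^2,\qquad|F|_T+|F'|_T\le CJ,$$
with $C_1=C_1(D,\gamma)$. Also $Z'=0$ and $E\int_0^T|Z|^2dt\le\varepsilon^2\sum_k2^{-k}$. Both triples are thus solutions in the sense of Definition 2.1. The moment bounds hold for any $\lambda_1<(\log2)/C_1$. $\Box$

### 5.2. Proof of Theorem 3.1

Suppose that $\gamma$ is conormal, and put $\|x\|^2=x\cdot A^{-1}x$. Convexity of $D$ gives $(y-y')\cdot A^{-1}(\kappa-\kappa')\le0$, which implies (2.2). Theorem 2.1 yields the first claim.

For the second claim, we use the Blaschke–Kakutani characterization of ellipsoids [18], in the form given by James [17]:

> A real normed space of finite dimension at least three is an inner product space if every hyperplane through the origin is the range of a linear projection of norm one.

Suppose that case (1) of Lemma 5.2 holds. Every hyperplane through the origin is the range of some $\pi_y$, so the norm has the form $(x\cdot A^{-1}x)^{1/2}$. A contractive projection in an inner product space is orthogonal. Hence $\gamma(y)$ is parallel to $An(y)$, and the factor is positive because $n\cdot\gamma=1$.

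A field that is not conormal therefore falls under case (2), and Lemma 5.3 applies. $\Box$

### 5.3. Proof of Corollary 3.1

Suppose that all $\pi_y$ are contractions for a norm $\mathsf N$, and put $w(\phi)=\mathsf N(n^\perp)$. The function $s\mapsto\mathsf N(n^\perp+s\gamma)$ is minimal at $s=0$. So $\nabla\mathsf N(n^\perp)\cdot\gamma=0$ for almost every $\phi$, which reads $w'=w\tan\theta$. Since $w$ is Lipschitz, it is therefore $C^2$, and
$$(\log w)'=\tan\theta,\qquad w+w''=w\,(1+\theta')\sec^2\theta.\tag{5.1}$$

The $\pi$-periodicity of $w$ gives the two equalities in (3.1). Convexity of $\mathsf N$ is equivalent to $w+w''\ge0$, and 2-convexity is equivalent to $w+w''>0$. The last assertion of the corollary now follows from Lemmas 5.2 and 5.3.

Assume (a), and let $\mathsf N$ be the norm in (2.2). Taking $\kappa'=0$ and rescaling gives $\mathsf N(x-s\gamma(y))\ge\mathsf N(x)$ whenever $n(y)\cdot x<0$ and $s\ge0$. By continuity and symmetry, the same holds when $n(y)\cdot x=0$ and $s\in\mathbb R$. Thus every $\pi_y$ is a contraction, and (5.1) gives (3.1).

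Conversely, under (3.1), the first equation in (5.1) defines a 2-convex norm $\mathsf N$ that is differentiable away from zero. On every line parallel to $\gamma(y)$, it is minimal where $n(y)\cdot x=0$. For $x=y-y'\ne0$, it follows that
$$\nabla\mathsf N(x)\cdot\kappa\le0\le\nabla\mathsf N(x)\cdot\kappa'.$$
This implies (2.2), and Theorem 2.1 gives (a). $\Box$

## 6. Proof of Theorem 3.2

### 6.1. The Lemmas

**Lemma 6.1.** *If $\partial D$ is $C^4$ and $\gamma$ is Lipschitz, then there is a gauge with some constant $\mu>0$.*

*Proof.* Let $\rho$ be the signed distance to $\partial D$, positive inside. It is concave and 1-Lipschitz. It is $C^4$ on a layer $\{|\rho|<2r_1\}$, and $\nabla\rho=n$ on $\partial D$. On this layer put
$$h(y,v)=\big(-v\cdot\nabla^2\rho(y)v\big)^{1/2}.$$

The square root of a nonnegative $C^2$ function is locally Lipschitz, with a constant controlled by local $C^2$ bounds (Glaeser [12]). Also, $h(y,\cdot)$ is a seminorm. Hence, on $\{|\rho|\le r_1\}$,
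$$|h(y,v)-h(y',v')|\le C\big(|v-v'|+|y-y'||v|\big).\tag{6.1}$$

We shall choose $0<2\varepsilon<r\le\min(r_1,1)$, first $r$ and then $\varepsilon$. Let $O=\{\rho>-\varepsilon/4\}$ and $m=3\max|\gamma|$. On $O\times O$, define
$$x=y-y',\qquad\delta=\rho(y)-\rho(y'),\qquad S=|x|+m|\delta|,$$
$$s=\varepsilon+\rho(y)+\rho(y'),\qquad\tau=R-|y|^2-|y'|^2,\qquad\omega=(s\tau)^{1/6},\qquad\Theta=\frac{S^2+|x|^2}{\omega}.$$
Here $R$ is fixed, independently of $\varepsilon$ and $r$, so that $\tau\ge1$. Note that $|x|\le S\le(1+m)|x|$.

**Convexity of $\Theta$ on $\{s<r\}$.** Let dots denote derivatives along a line with direction $(v,v')$. Put
$$u=v-v',\qquad w^2=|v|^2+|v'|^2,\qquad H^2=h(y,v)^2+h(y',v')^2,\qquad p=\dot\omega/\omega.$$
Then $\ddot s=-H^2$ and $\ddot\tau=-2w^2$. Since $(\dot s/s)^2+(\dot\tau/\tau)^2\ge18p^2$,
$$-\frac{\ddot\omega}{\omega}\ge\frac{H^2}{6s}+\frac{w^2}{3\tau}+2p^2 .$$
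By (6.1), in the sense of measures,
$$\ddot S\ge-m|\ddot\delta|\ge-CH(|u|+|x|w).$$
Using also $2|u-px|^2\ge|u|^2-2p^2|x|^2$, we obtain
$$
\begin{aligned}
\omega\ddot\Theta&=2S\ddot S+2(\dot S-pS)^2+2|u-px|^2-(S^2+|x|^2)\frac{\ddot\omega}{\omega}\\
&\ge|u|^2+\frac{|x|^2H^2}{6r}+\frac{|x|^2w^2}{3R}-C|x|H\big(|u|+|x|w\big).
\end{aligned}
$$
By Young's inequality, this is nonnegative when $r$ is small enough, independently of $\varepsilon$. Fix such an $r$.

**The gauge.** Let $a=((1+m)^2+1)(r/2)^{-1/6}$, so that $\Theta\le a|x|^2$ where $s\ge r/2$. Define
$$\Phi=|x|^2+\max\big(\Theta,\,a|x|^2\big).$$
The maximum is locally convex on $\{s<r\}$ and on $\{s>r/2\}$, so it is convex on $O\times O$. Now fix $\varepsilon$ with $(2\varepsilon R)^{1/6}\le\min(1,1/a)$.

Condition (G1) is clear. Condition (G2) follows from $|\dot\delta|\le|u|+C|x||v|$ on $\{s<r\}$ and the Lipschitz continuity of $1/\omega$.

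**The boundary condition (G3).** There is nothing to prove if both points are interior. If $|x|>\varepsilon$, then (G3) follows from the boundedness of $\Phi'$ on unit directions.

So suppose that $|x|\le\varepsilon$ and that at least one of the points is on $\partial D$. Then $s\le2\varepsilon$, so $\omega\le1$ and $\Theta$ attains the maximum in $\Phi$. Write $\kappa=k\gamma(y)$ and $\kappa'=k'\gamma(y')$, with coefficient zero at an interior point.

In the direction $(-\kappa,-\kappa')$, the one-sided derivative of $|\delta|$ is $|k-k'|$, whether one or both points are on the boundary. Moreover,
$$|\kappa-\kappa'|\le\tfrac m3|k-k'|+C|x|(k+k').$$
It follows that $\dot S\ge2|\kappa-\kappa'|-C|x|(k+k')$. Therefore
$$\dot\Theta\ge2|x||\kappa-\kappa'|-C|x|^2(k+k').$$
The derivative of $|x|^2$ is at least $-2|x||\kappa-\kappa'|$. Since $k+k'\le|\kappa|+|\kappa'|$, adding the two bounds proves (G3). $\Box$

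**Lemma 6.2.** *Let $f$ be a standard generator and put $I_0=\int_0^T|f(t,0,0)|\,dt$. Let $b>0$, and suppose that $E\exp(\max(1,2b)I_0)<\infty$. Then*
$$E\int_0^T|Z_t|^2dt\qquad\text{and}\qquad E\exp\Big(b\int_0^T|f(t,V_t,Z_t)|\,dt\Big)$$
*are bounded uniformly over all solutions whose driver satisfies $|g_t|\le|f(t,V_t,Z_t)|$.*

*Proof.* Put $\mathcal Q=\int_0^T|Z|^2dt$ and $I=\int_0^T|f(t,V_t,Z_t)|\,dt$. Since $D$ is compact, $I\le I_0+C(1+\sqrt{\mathcal Q})$.

Let $M$ be the martingale part of $|V|^2$, with $M_0=0$. Since $V$ is bounded, $M$ has bounded jumps and $\langle M\rangle_T\le C\mathcal Q$. Itô's formula and Lemma 4.3 give $\mathcal Q\le C+CI-M_T$. Hence
$$\tfrac12\mathcal Q\le C(1+I_0)-M_T .$$

For small $\alpha>0$, the process $\exp(-\alpha M-\alpha^2\langle M\rangle)$ is a supermartingale. So $E\exp(-\alpha M_T-\alpha\mathcal Q/4)\le1$ when $\alpha$ is small enough. By the Cauchy–Schwarz inequality,
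$$Ee^{\alpha\mathcal Q/8}\le\big(Ee^{\alpha C(1+I_0)}\big)^{1/2},$$
which is finite once $\alpha C\le1$. Thus $\sqrt{\mathcal Q}$ has uniformly bounded exponential moments of every order. One more use of the Cauchy–Schwarz inequality bounds $Ee^{bI}$. $\Box$

### 6.2. Proof of the Theorem

Use the gauge of Lemma 6.1 and set $\lambda_2=\max(1,8\mu_1)$. Take any two solutions of the kind in Lemma 6.2, and let $\ell=\mu_1(|g|+|g'|)$. By (3.2) and Lemma 6.2 with $b=4\mu_1$, the weight $\Lambda_T$ in Lemma 4.4 is bounded in $L^2$, uniformly over such pairs. Since $D$ is compact, (4.2) applies. With $\delta=0$ and $\Delta_T=0$, it gives uniqueness.

For existence, let $f^n$ be the Euclidean projection of $f$ onto the ball of radius $n$. It is bounded and has the same Lipschitz constant as $f$. For drivers bounded by $n$, we may take the constant $\ell=2\mu_1n$ in (4.2). Lemma 4.6 and the contraction argument of Part A then give a solution $(V^n,Z^n,F^n)$ for $(\xi,f^n)$.

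For $m\ge n$, compare the $n$th and $m$th solutions by (4.2), using the random weight of the first paragraph and
$$\delta_t=|f(t,V^m_t,Z^m_t)|\,\mathbf 1_{\{|f(t,V^m_t,Z^m_t)|>n\}}.$$
By Lemma 6.2,
$$E\int_0^T\delta_t\,dt\le\frac1nE\int_0^T|f(t,V^m_t,Z^m_t)|^2dt\le\frac Cn,$$
and $\int_0^T\delta_t\,dt$ is bounded in $L^4$. So this integral tends to zero in $L^2$ as $n\to\infty$, uniformly in $m\ge n$. The right side of (4.2) is at most $C\,E[\Lambda_T\int_0^T\delta_t\,dt]$, which therefore tends to zero.

Hence $(V^n,Z^n)$ converges in $\mathbb H^2$ to some $(V,Z)$, and $f^n(\cdot,V^n,Z^n)\to f(\cdot,V,Z)$ in $\mathbb H^2$. Lemmas 4.3 and 4.5 give a solution for $(\xi,f)$. $\Box$
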